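# A One-Induction Proof of the Error Bound for the Example Sieve Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The Example Sieve Approach (ESA) of Li, Wei, Ying and Xu learns from multi-positive and unlabeled data after discarding examples of small loss. Its main theorem bounds the estimation error. We show that this theorem is false as printed, because its proof loses a factor in the confidence term. We restore the factor and prove the resulting bound, with smaller constants, by a single induction over the examples. The only external tool in this proof is Hoeffding's lemma. The claimed parametric rate follows. The printed inequality also follows when nothing is sieved, or when the complexity term dominates. A corollary gives the confidence term with its best possible constant.

## 1 Introduction

In Multi-Positive and Unlabeled (MPU) learning, every class but one has labeled examples. Xu *et al.* [2] and Shu *et al.* [3] rewrite the classification risk so that it can be estimated from such data. Li *et al.* [1] propose ESA, which averages the rewritten loss only over the examples that pass a threshold. Their main result [1, Theorem 6] states that the minimizer of this estimator converges at the parametric rate.

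Their proof follows the standard route [4, 5]. For each sample it applies McDiarmid's inequality, symmetrization and the contraction lemma, and then it adds the resulting two-sided bounds. Zhang *et al.* [6] take the same route, with a union bound, for a later MPU estimator. We know of no other proof for ESA and of no published correction.

One step of the proof in [1] is reversed, and we show that the printed statement is false. We therefore do not prove it verbatim in all cases. We prove it with the lost factor restored, and verbatim in two cases. Two observations make the proof short.

First, if the loss is centred at its sieved mean, all the random denominators come out as one factor. Only one random variable remains to be controlled, so there is no second tail and no union bound.

Second, the centred loss of one example can be exchanged directly for a randomly signed score. Making this exchange one example at a time does the work of symmetrization, contraction and McDiarmid's inequality together. None of these three results is invoked.

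## 2 Preliminaries

### 2.1 Learning from Multi-Positive and Unlabeled Data

There are $C$ classes, with priors $\pi_i$ and class-conditional laws $p_i$. Class $C$ is negative. Put $p_u=\sum_{i=1}^C\pi_ip_i$ and $\pi_*=\max_i\pi_i$. From now on $i$ ranges over $\{1,\dots,C-1\}$ and $j$ over $\{1,\dots,C-1,u\}$. Sample $j$ consists of $n_j$ draws from $p_j$, and all draws are independent.

A classifier is a vector of scores $f=(f_1,\dots,f_C)$ in a set $\mathcal H$. The surrogate loss $\phi:\mathbb R\to[0,C_\phi]$ is $L_\phi$-Lipschitz. With $\psi(z)=\phi(z)-\phi(-z)$, the one-versus-rest "certain losses" of [1] are

$$
\ell_i(f,x)=\psi(f_i(x))-\psi(f_C(x)),\qquad
\ell_u(f,x)=\phi(f_C(x))+\sum_{c<C}\phi(-f_c(x)).
$$

The MPU risk is $R_{mpu}(f)=\sum_i\pi_i\mathbb E_{p_i}\ell_i(f,X)+\mathbb E_{p_u}\ell_u(f,X)$.

### 2.2 Complexity and Concentration

For independent $X_k\sim p_j$ and independent uniform signs $\varepsilon_k$, put

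$$
\mathfrak R_{n_j}(\mathcal H)=\max_{1\le c\le C}\ \mathbb E\sup_{f\in\mathcal H}\frac1{n_j}\sum_{k=1}^{n_j}\varepsilon_kf_c(X_k).
$$

No convention for vector-valued classes is specified in [1]. Taking absolute values, pooling the coordinates or summing over them only increases this quantity, so our upper bounds cover those conventions too. As usual, we assume that suprema are measurable and that $\sup_f|f_c(X)|$ is integrable.

**Hoeffding's lemma** [7]. If $Y$ takes values in an interval of length $r$, then $\mathbb Ee^{\lambda Y}\le\exp(\lambda\mathbb EY+\lambda^2r^2/8)$ for every real $\lambda$.

Our proof borrows several ideas. The comparison of two classifiers in Lemma 2 comes from proofs of the Ledoux–Talagrand contraction principle [8], as given by Meir and Zhang [9] and Maurer [10]. Potentials that replace the future by random signs are used in online learning by Cesa-Bianchi and Shamir [11] and Rakhlin *et al.* [12]. Rakhlin and Sridharan [13] turn online regret inequalities into tail bounds. Iterating Hoeffding's lemma is the argument behind McDiarmid's inequality [14]. Centring a ratio and subtracting the loss of the best classifier are both standard. Our contribution to the proof is to combine these steps in one induction that also handles the sieve.

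## 3 Example Sieve Approach

### 3.1 Sieving Mechanism

Fix a classifier $g$, independent of the samples, and thresholds $\sigma_m,\sigma_u$. The sieve keeps the examples that fall in

$$
A_i=\{x:\ell_i(g,x)\ge\sigma_m\},\qquad A_u=\{x:\ell_u(g,x)\ge\sigma_u\}.
$$

Let $q_j=p_j(A_j)>0$ and $p_j^s=p_j(\,\cdot\mid A_j)$. Let $n_j^s$ be the number of examples kept from sample $j$, and put

$$N^s=\max_j\, n_j/n_j^s .$$

The maximum includes the unlabeled sample. If some $n_j^s$ is zero, the estimator is undefined, $N^s=\infty$, and the upper bounds below count as satisfied.

Li *et al.* also define the sieve for a fixed classifier, and their proof holds $p_j^s$ and $n_j^s$ fixed as $f$ varies. Section 5.2 treats the other possible reading, in which every $f$ has its own sieve.

### 3.2 Risk Estimator and Claimed Bound

The ESA risk is

$$
R_{ESA}(f)=\sum_i\pi_i\,\mathbb E_{p_i^s}\ell_i(f,X)+\mathbb E_{p_u^s}\ell_u(f,X).
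$$

The estimator $\hat R_{ESA}$ replaces each expectation by the average over the kept examples. Let $f^*$ and $\hat f$ minimize $R_{ESA}$ and $\hat R_{ESA}$ over $\mathcal H$, and write $\mathcal E=R_{ESA}(\hat f)-R_{ESA}(f^*)$.

The claim of [1, Theorem 6] is that, for every $\delta$, with probability at least $1-\delta/2$,

$$
\mathcal E\le N^sK+T, \tag{1}
$$

where the complexity term and the confidence term are

$$
K=16L_\phi\sum_i\mathfrak R_{n_i}(\mathcal H)+8L_\phi C\,\mathfrak R_{n_u}(\mathcal H),\qquad
T=4C_\phi\sqrt{2\ln\tfrac2\delta}\,\Big(\sum_i\frac{\pi_*}{\sqrt{n_i}}+\frac C{\sqrt{n_u}}\Big).
$$

The proof of [1, Lemma 5] obtains bounded differences $4\pi_*C_\phi/n_i^s$ and then replaces $n_i^s$ by $n_i$ in the tail bound. Since $n_i^s\le n_i$, this goes in the wrong direction. Without that replacement, the calculation gives $N^sT$ in place of $T$.

## 4 Theoretical Analysis

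We first identify the risk that ESA estimates, and then bound the estimation error. All proofs are in the appendices.

### 4.1 Consistency Analysis

**Proposition 1.** Suppose that $\mathbb E_{p_u}\ell_u(g,X)\le\sigma_u-\alpha_u$ with $\alpha_u>0$. Then, conditionally on any positive counts $n_j^s$,

$$\mathbb E\,\hat R_{ESA}(g)-R_{mpu}(g)\ge\alpha_u .$$

This hypothesis is among those of [1, Theorem 4], which asserts that the bias tends to zero. That assertion therefore fails. The bounds below, like (1), concern $R_{ESA}$ and not $R_{mpu}$.

### 4.2 Generalization Error Bound

The proof rests on an inequality about a single example.

**Lemma 2.** Let $X$ be a random example with $\Pr(X\in A)>0$, and let $\varepsilon$ be an independent uniform sign. Let $h_f$ be real functions with $\mathbb E\sup_f|h_f(X)|<\infty$, and let $v$ be bounded and $L$-Lipschitz. Put

$$
\xi_f(x)=\mathbf 1_A(x)\Big(\mathbb E\big[v(h_f(X))\mid X\in A\big]-v(h_f(x))\Big).
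$$

Then, for every bounded family of numbers $a_f$,

$$
\mathbb E\sup_f\big[a_f+\xi_f(X)\big]\le\mathbb E\sup_f\big[a_f+2L\varepsilon h_f(X)\big]. \tag{2}
$$

To state the main result, put $W_i=4\pi_i$, $W_u=C$, and

$$
K_0=2L_\phi\sum_jW_j\,\mathfrak R_{n_j}(\mathcal H),\qquad
T_0=C_\phi\sqrt{2\ln\tfrac2\delta\,\sum_j\frac{W_j^2}{n_j}} .
$$

Note that $K_0\le K/2$ and $T_0\le T$.

**Theorem 3.** For every $0<\delta<2$, with probability at least $1-\delta/2$,

$$
\mathcal E\le N^s(K_0+T_0)\le N^s(K/2+T). \tag{3}
$$

In particular, (1) holds as printed in each of the following cases:

- (a) nothing is sieved, that is, every $q_j=1$;
- (b) the sieve is arbitrary, and $L_\phi\mathfrak R_{n_j}(\mathcal H)\ge C_\phi\sqrt{\ln(2/\delta)/(2n_j)}$ for every $j$.

Theorem 3 gives the full conclusion that Li *et al.* draw from (1). By the law of large numbers, $N^s\to\max_j1/q_j$. Hence $\mathfrak R_n(\mathcal H)=O(n^{-1/2})$ implies $\mathcal E=O_p\big(\sum_jn_j^{-1/2}\big)$.

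Applying Theorem 3 to the kept examples alone sharpens the confidence term. Let $T_0^s$ be $T_0$ with every $n_j$ replaced by $n_j^s$, and put $\tilde N=\max\{N^s,\max_j1/q_j\}$.

**Corollary 4.** Conditionally on any positive counts $n_j^s$, with probability at least $1-\delta/2$,

$$
\mathcal E\le\tilde NK+T_0^s . \tag{4}
$$

If the complexities in $K$ are taken under $p_j^s$ instead of $p_j$, then (4) holds with $N^s$ in place of $\tilde N$.

The confidence terms in (3) and (4) have orders $1/(q\sqrt n)$ and $1/\sqrt{qn}$. Both orders are familiar from imbalanced classification. Xu *et al.* [15] obtain the first, and Aghbalou *et al.* [16] obtain the second, up to logarithms, for VC-type classes.

## 5 Counterexamples

In this section we show that a correction to (1) is unavoidable, and that the sieve cannot be allowed to vary with $f$.

### 5.1 Issue of the Confidence Term

**Proposition 5.** Let $0<q<1$ and $0<\kappa<q^{-1/2}$. There is a problem with two classes, three classifiers and a fixed sieve with $q_1=q$ such that, for suitable sample sizes and $\delta\in(0,1)$,

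$$
\Pr\big(\mathcal E>N^sK+\kappa T\big)>\delta/2 . \tag{5}
$$

Moreover, $T_0^s$ in (4) cannot be multiplied by any constant smaller than one.

Taking $\kappa=1$ refutes (1), however small the discarded fraction is. The example uses a very small $\delta$, which the claim permits and which lies outside case (b) of Theorem 3.

### 5.2 Issue of a Moving Sieve

**Proposition 6.** Suppose that $R_{ESA}(f)$ and $\hat R_{ESA}(f)$ are computed with the sieve $g=f$. There is a fixed problem with $\mathfrak R_n(\mathcal H)\le7/\sqrt n$ in which, with probability tending to one as the samples grow, $N^s\le3$ for all $f\in\mathcal H$ and yet $\mathcal E\ge1/4$.

Under this reading, even convergence of the estimation error fails.

## 6 Conclusion

For a fixed sieve, the parametric rate of ESA follows from one inequality about a single example and one induction. The confidence term of the published bound must be enlarged to account for the discarded examples, and Corollary 4 does so with the best constant. A sieve that varies with the classifier needs assumptions beyond a bound on $\mathfrak R_n(\mathcal H)$.

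## Appendix

Appendices B and C form the complete proof of the main result. They use none of the other appendices.

### A Proof of Proposition 1

*Proof.* Given the counts, the kept examples are independent with laws $p_j^s$. So the conditional mean of $\hat R_{ESA}(g)$ is $R_{ESA}(g)$. Conditioning a variable to be at least a threshold cannot lower its mean, so $\mathbb E_{p_i^s}\ell_i\ge\mathbb E_{p_i}\ell_i$. Finally, $\mathbb E_{p_u^s}\ell_u\ge\sigma_u\ge\mathbb E_{p_u}\ell_u+\alpha_u$. ∎

### B Proof of Lemma 2

*Proof.* Averaging over the two values of $\varepsilon$ shows that the right side of (2) is $\mathbb EG$, where

$$
G=\tfrac12\sup_{f,f'}\big[a_f+a_{f'}+2L\,|h_f(X)-h_{f'}(X)|\big].
$$

The absolute value may be inserted because $f$ and $f'$ can be interchanged.

If $X\notin A$, then $\sup_f[a_f+\xi_f(X)]=\sup_fa_f\le G$, by taking $f=f'$.

Now write $\mathbb E_A$ for expectation given $X\in A$, and put $v_f=v(h_f(X))$. On this event,

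$$a_f+\xi_f(X)=\tfrac12\mathbb E_A(a_f+2v_f)+\tfrac12(a_f-2v_f).$$

Bounding each bracket by its supremum gives

$$
\mathbb E_A\sup_f\big[a_f+\xi_f(X)\big]\le\tfrac12\,\mathbb E_A\sup_{f,f'}\big[a_f+a_{f'}+2(v_f-v_{f'})\big]\le\mathbb E_AG,
$$

because $v$ is $L$-Lipschitz. The two cases together give (2). ∎

### C Proof of Theorem 3

*Proof.* List all the examples as $X_1,\dots,X_n$, and let $I_j$ be the set of indices of sample $j$.

The risk is a sum of terms $\mathbb E_{p_j^s}v(f_c(X))$, which we index by $\tau=(j,c,v)$. Sample $i$ has two terms, with $v=\pm\pi_i\psi$, and we give them weight $w_\tau=2\pi_i$. Sample $u$ has $C$ terms, with $v(z)=\phi(\pm z)$, and we give them weight $w_\tau=1$. Each $v$ is $w_\tau L_\phi$-Lipschitz and takes values in an interval of length $w_\tau C_\phi$. The weights of sample $j$ sum to $W_j$.

**Removing the denominators.** For $\tau=(j,c,v)$, put

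$$
\xi^\tau_f(x)=\frac{\mathbf 1_{A_j}(x)}{n_j}\Big(\mathbb E_{p_j^s}v(f_c(X))-v(f_c(x))\Big),\qquad d_f^\tau=\xi_f^\tau-\xi_{f^*}^\tau .
$$

The term $\tau$ contributes exactly $(n_j/n_j^s)\sum_{l\in I_j}\xi_f^\tau(X_l)$ to $R_{ESA}(f)-\hat R_{ESA}(f)$. Since $\hat R_{ESA}(\hat f)\le\hat R_{ESA}(f^*)$,

$$
\mathcal E\le\sum_\tau\frac{n_j}{n_j^s}\sum_{l\in I_j}d^\tau_{\hat f}(X_l)\le N^sZ,\qquad
Z=\sum_\tau\sup_f\sum_{l\in I_j}d_f^\tau(X_l). \tag{6}
$$

The second inequality uses that each supremum is nonnegative, as $d^\tau_{f^*}=0$.

Each function $d_f^\tau$ takes values in an interval of length $2w_\tau C_\phi/n_j$. Indeed, let $\mu$ be the $p_j^s$-mean of $v(f_c)-v(f^*_c)$, a function bounded in absolute value by $w_\tau C_\phi$. On $A_j$, the value of $n_jd_f^\tau$ is within $w_\tau C_\phi$ of $\mu$. So is its value $0$ off $A_j$.

**The induction.** For $0\le k\le n$, keep the first $k$ examples and replace the others by signed scores:

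$$
V_k=\sum_\tau\mathbb E\bigg[\sup_f\Big(\sum_{l\in I_j,\ l\le k}d_f^\tau(X_l)+\frac{2w_\tau L_\phi}{n_j}\sum_{l\in I_j,\ l>k}\varepsilon_lf_c(X_l)\Big)\ \bigg|\ X_1,\dots,X_k\bigg].
$$

Then $V_0\le K_0$ and $V_n=Z$.

Let $k\in I_j$, and fix $X_1,\dots,X_{k-1}$. Only the terms of sample $j$ differ between $V_{k-1}$ and $V_k$. In each such term, also fix $(X_l,\varepsilon_l)_{l>k}$, and let $a_f$ be the sum of the summands with $l\ne k$. The quantity $\xi^\tau_{f^*}(X_k)$ does not depend on $f$ and has mean zero, so it drops out of the expectation. Applying Lemma 2 to $v/n_j$ and averaging over $(X_l,\varepsilon_l)_{l>k}$ gives

$$\mathbb E[V_k\mid X_1,\dots,X_{k-1}]\le V_{k-1}.$$

Changing $X_k$ moves each of these suprema by at most $2w_\tau C_\phi/n_j$, and hence moves $V_k$ by at most $r_k=2W_jC_\phi/n_j$. By Hoeffding's lemma, for $\lambda>0$,

$$
\mathbb Ee^{\lambda V_k}\le e^{\lambda^2r_k^2/8}\,\mathbb Ee^{\lambda V_{k-1}} .
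$$

Put $Q=\sum_kr_k^2=4C_\phi^2\sum_jW_j^2/n_j$. By induction, $\mathbb Ee^{\lambda Z}\le\exp(\lambda K_0+\lambda^2Q/8)$. Markov's inequality with $\lambda=4T_0/Q$ gives

$$\Pr(Z>K_0+T_0)\le e^{-2T_0^2/Q}=\delta/2 .$$

Together with (6), this proves (3).

In case (a), $N^s=1$. In case (b),

$$T_0\le C_\phi\sum_jW_j\sqrt{2\ln(2/\delta)/n_j}\le K_0,$$

so $K_0+T_0\le K$. In both cases (3) implies (1). ∎

### D Proof of Corollary 4

*Proof.* Given the counts, the kept examples are independent samples from the laws $p_j^s$. Appendix C allows arbitrary sets $A_j$ and uses no relation between the laws. It therefore applies to these samples with nothing sieved. With probability at least $1-\delta/2$,

$$
\mathcal E\le2L_\phi\sum_jW_j\,\mathfrak R^s_{n_j^s}(\mathcal H)+T_0^s, \tag{7}
$$

where $\mathfrak R^s$ denotes complexity under $p_j^s$. It remains to compare complexities.

Fix $j$ and $c$, and abbreviate $n=n_j$, $m=n_j^s$, $q=q_j$. For independent $Y_l\sim p_j^s$, put $U(k)=\mathbb E\sup_f\sum_{l\le k}\varepsilon_lf_c(Y_l)$.

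By Jensen's inequality, deleting a signed summand cannot increase an expected supremum. So $U$ is nondecreasing, and $\mathfrak R_m^s\le(n/m)\mathfrak R_n^s$. This proves the last assertion of the corollary. Deleting the examples outside $A_j$ likewise gives $n\mathfrak R_n\ge\mathbb EU(M)$, where $M\sim\mathrm{Bin}(n,q)$.

For $1\le k\le m$, an average of $m$ numbers is the mean of its averages over $k$-element subsets, so $U(m)/m\le U(k)/k$. Hence $U(M)\ge\min(M,m)\,U(m)/m$. With $M'\sim\mathrm{Bin}(n-1,q)$, Jensen's inequality gives

$$
\mathbb E\min(M,m)\ge\mathbb E\Big[\frac{Mm}{M+m-1};\,M\ge1\Big]=mnq\,\mathbb E\frac1{M'+m}\ge\frac{mnq}{nq+m}.
$$

Therefore $\mathfrak R_m^s\le(n/m+1/q)\,\mathfrak R_n\le2\tilde N\mathfrak R_n$. Substituting in (7) and using $2K_0\le K$ proves (4). ∎

### E Proof of Proposition 5

*Proof.* Take $C=2$, $\pi_1=\pi_2=1/2$, and the ramp loss $\phi(z)=\min\{1,\max\{0,(1-z)/2\}\}$, so that $C_\phi=1$. Identify a function $h$ with $|h|\le1$ with the classifier $(-h,h)$. Then

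$$
\ell_1=2h,\qquad\ell_u=1-h,\qquad R_{ESA}(h)=1+\mathbb E_{p_1^s}h-\mathbb E_{p_u^s}h. \tag{8}
$$

Since $q\kappa^2<1$, for small $\theta\in(0,1)$ we can choose $\gamma$ with

$$
-\frac q2\ln(1-\theta^2)<\gamma<\frac{\theta^2}{2\kappa^2}. \tag{9}
$$

On $\{-1,0,1\}$, let $p_1(\pm1)=q(1\pm\theta)/2$, $p_1(0)=1-q$ and $p_2(0)=1$. (To obtain densities, replace the three points by disjoint intervals.) Let $\mathcal H$ consist of $x$, $-x$ and $g(x)=2|x|-1$. Sieve with $g$ and $\sigma_m=\sigma_u=2$. Then $A_1=\{-1,1\}$, $A_u=\{0\}$, $q_1=q$ and $q_u\ge1/2$. Both certain losses of $g$ have mean below $2$, so the example also meets the hypotheses of Proposition 1 and of [1, Theorem 4].

The three risks are $1+\theta$, $1-\theta$ and $3$. The empirical risks are $1+\bar x$, $1-\bar x$ and $3$, where $\bar x$ is the mean of the kept positive examples. Thus $\mathcal E=2\theta$ whenever $\bar x<0$.

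Take $n_1=n$, $n_u=n^2$ and $\delta=2e^{-\gamma n}$, and let $n\to\infty$. By the central limit theorem, the probability of

$$B=\{qn-\sqrt n\le n_1^s\le qn,\ \ n_u^s\ge n_u/4\}$$

tends to a positive limit. On $B$, both $N^s$ and $\tilde N$ are bounded. Since $\mathcal H$ is finite and bounded, $K\to0$, under any of the conventions of Section 2.2 and under either family of laws. Also $T\to2\sqrt{2\gamma}$. By (9), for large $n$ we have $N^sK+\kappa T<2\theta$ on $B$.

Given $n_1^s=m$, let $k=\lceil m/2\rceil-1$. The coefficient $\binom mk$ is at least half of the largest binomial coefficient, and hence at least $2^m/(2m+2)$. Therefore

$$
\Pr(\bar x<0\mid n_1^s=m)\ge\binom mk2^{-m}(1+\theta)^k(1-\theta)^{m-k}\ge\frac{(1-\theta)^2(1-\theta^2)^{m/2}}{2m+2}.
$$

It follows that $\Pr(B,\ \bar x<0)\ge\beta\,(1-\theta^2)^{qn/2}/n$ for some $\beta>0$ and all large $n$. By (9), this eventually exceeds $e^{-\gamma n}=\delta/2$, which proves (5).

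Finally, $T_0^s/T\to q^{-1/2}$ uniformly on $B$. For $0<\rho<1$, the same argument with $\kappa=\rho q^{-1/2}$ refutes the bound $\tilde NK+\rho T_0^s$. ∎

### F Proof of Proposition 6

*Proof.* Use the loss and priors of (8), with $\sigma_m=\sigma_u=0$. A classifier $h$ then keeps the positive examples with $h\ge0$, and all the unlabeled examples. Let $p_1$ be uniform on $[0,1]\cup[2,3]$, and let $p_2$ be uniform on $[2,3]$.

Let $\mathcal H$ consist of the constant $3/4$ and one function $h_S$ for each nonempty finite set $S\subset[0,1]$. The function $h_S$ equals $-\operatorname{dist}(x,S)$ on $[0,1]$, equals $1$ on $[2,3]$, and is linear in between. All these functions are piecewise linear, and hence are ReLU networks. They are $2$-Lipschitz and bounded by $1$. Writing $h(x)=h(3)-\int_x^3h'(t)\,dt$ gives

$$
\mathbb E\sup_h\Big|\sum_{k\le n}\varepsilon_kh(X_k)\Big|\le\mathbb E\Big|\sum_k\varepsilon_k\Big|+2\int_0^3\mathbb E\Big|\sum_k\varepsilon_k\mathbf 1\{X_k\le t\}\Big|\,dt\le7\sqrt n .
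$$

The constant classifier has risk and empirical risk equal to $1$. Since $S$ has probability zero, $\mathbb E_{p_1^s}h_S=1$. Also $\mathbb E_{p_u}h_S\le3/4$. Hence $R_{ESA}(h_S)\ge5/4$.

Let $a$ and $b$ be the fractions of the positive and unlabeled samples that lie in $[2,3]$. In probability, $a\to1/2$ and $b\to3/4$. When $a>0$, every classifier has $N^s\le1/a$, and

$$\hat R_{ESA}(h_S)\ge1+a-b,$$

with equality when $S$ contains every sample point in $[0,1]$. The right side tends to $3/4$. So, with probability tending to one, $N^s\le3$, an empirical minimizer exists, and every empirical minimizer is some $h_S$. Its estimation error is at least $1/4$. ∎
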